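\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Utility-based Communication without Separability:\\ Optimal Message Rates in the Node Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often the $\Delta$ neighbors of a node must report on their time-varying noise distributions for the node to know its expected gradient within $\eps$. We do not require the cost to be separable in the noises. We assume that the noises are independent, that each one can change the gradient by at most one, and that each distribution drifts by at most $\delta$ per step in total variation. For $\Delta\ge20$ and $\eps\le\Delta/40$, the optimal number of messages per link and step has order $\min\{1,\delta(1+\sqrt\Delta/\eps)\}$ when $\eps$ is a root-mean-square error. It has order $\min\{1,\delta\Delta/\eps\}$ when $\eps$ is a sure bound, as in the utility-based policy of Simonetto, Kester, and Leus. The lower bounds allow free feedback and messages of any size. An optimal policy is one-way and event-triggered, and it integrates the gradient against a signed measure that does not depend on the cost. Such a policy can lose a power of $\Delta$ if the measure has to be nonnegative, or if the transmissions have to be scheduled in advance. A receiver that uses nested trimmed means attains the optimal order even under a random schedule fixed in advance.
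\end{abstract}

\section{Introduction}

We study the communication that a network needs in order to evaluate the gradients of a stochastic program whose distributions change over time. At each time $k$, the nodes $i=1,\dots,n$ face the problem
\begin{equation}\label{program}
\min_{x\in X_k}\ \sum_{i=1}^n\int f_{i,k}(x,\omega)\,p_k(\omega)\,\mathrm d\omega .
\end{equation}
The noise $\omega$ has one component $\omega_j$ per node, and only node $j$ observes its current probability density function (\textsc{pdf}) $p_{j,k}$. The cost of a node depends on the noises of its neighbors. Its expected gradient is therefore only as accurate as its knowledge of their \textsc{pdf}s.

Simonetto, Kester, and Leus~\cite{SKL} proposed a utility-based policy for this setting. They assume that each cost is a sum of terms involving one noise each. They split the error budget of a node equally among its $\Delta$ neighbors, and they trigger a message whenever a share may be exceeded. Their Theorem~2 guarantees the prescribed accuracy, but it does not bound the number of messages. They leave weaker assumptions on the costs for future work. Separability is a natural one to remove, since their own least-squares example contains the products $\omega_j\omega_l$.

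For sums, the dependence on the number of senders is known from distributed tracking. Equal splitting is optimal among deterministic protocols~\cite{YZ}. Huang, Yi, and Zhang~\cite{HYZ} showed that randomization saves exactly the square root of the number of sites, since independent unbiased errors add in variance; see~\cite{WZ} for lower bounds on other statistics. The closest nonlinear result we know is by Zhang, Tirthapura, and Cormode~\cite{ZTC}, who obtain a square-root saving for a product of counters by multiplying unbiased estimates. With an error $\tau$ per factor, this argument bounds the variance by $(1+\tau^2)^\Delta-1$, which is of order $\Delta\tau^2$ only while $\Delta\tau^2=O(1)$. In our setting that covers tolerances up to the influence of a single neighbor, whereas the gradient can be $\Delta$ times larger. Recent work on triggering for nonseparable costs~\cite{Pan} concerns coupled decision variables rather than drifting distributions.

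\textbf{Contributions.} Our first contribution is the optimal message rate, up to absolute constants, for arbitrary gradients with bounded differences under independent noises that drift in total variation. Take the influence of one neighbor as the unit. For tolerances $\eps\le\sqrt\Delta$, separability can be dropped at no cost in order, and a factor of order $\sqrt\Delta$ can be saved over the policy of~\cite{SKL}. The saving requires a mean-square guarantee in place of a sure one, and no policy saves more. For larger tolerances, nonseparable costs have a rate floor that separable costs do not have.

Our second contribution is to find the optimal rate in three restricted classes of policies. Suppose that the receiver integrates its gradient against a surrogate measure built without reference to the cost. To be optimal in the range $1\ll\eps\ll\sqrt\Delta$, the surrogate must take negative values, and the transmission times must depend on the data. The second requirement disappears if the receiver may process the gradient nonlinearly.

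Several tools are borrowed. Lazy resampling comes from online learning~\cite{KV,GVW}, and products of empirical measures are studied in~\cite{KCJ}. Our two lower bounds for sums adapt the ideas of~\cite{YZ,HYZ}, and we claim no novelty for them. Hiding a bit in a coset of a code goes back to~\cite{OW}. The three-circles theorem has been used in population recovery~\cite{MS,PSW}, and trimmed means are standard in robust estimation~\cite{LM}.

\textbf{Organization.} Section~\ref{sec:as} states the model and two problems. Problem~\ref{p1} is solved by Algorithm~\ref{alg} and Theorems~\ref{th:alg} and~\ref{th:opt} in Section~\ref{sec:p1}. Problem~\ref{p2} is solved by Theorem~\ref{th:classes} in Section~\ref{sec:p2}. Section~\ref{sec:proofs} contains the proofs.

\textbf{Notation.} We write $\mu[u]=\int u\,\mathrm d\mu$ for a finite signed measure $\mu$, and we identify a \textsc{pdf} with its measure. If $u$ has further arguments, $\mu[u]$ is a function of them. We set $\TV(p,q)=\frac12\|p-q\|_1$. For $u$ with values in a Hilbert space, $\Var_p(u)=p[\|u-p[u]\|^2]$, and the diameter of $u$ is that of its range. The symbols $\asymp$ and $\gtrsim$ hide absolute constants only.

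\section{Assumptions and Problem Statement}\label{sec:as}

Fix one node, the \emph{receiver}, and label its neighbors $1,\dots,\Delta$. The receiver knows its own \textsc{pdf}, so we integrate its own noise out. Its gradient at time $k$ is then a Borel function $g_k(\omega_1,\dots,\omega_\Delta)$ with values in a separable real Hilbert space $H\neq\{0\}$. One can take $H=\mathbb R^d$ for the gradient at a given point, or a space of vector fields for the whole map $x\mapsto\nabla_xf_{i,k}(x,\omega)$. We take $\omega_j\in[0,1]$; the upper bounds hold verbatim on other Euclidean domains.

\begin{assumption}\label{as:ind}\emph{(Independence)}
The law of $\omega$ at time $k$ is $p_k=\bigotimes_jp_{j,k}$.
\end{assumption}

\begin{assumption}\label{as:bd}\emph{(Bounded differences)}
If $\omega$ and $\omega'$ differ in one coordinate, then $\|g_k(\omega)-g_k(\omega')\|\le1$.
\end{assumption}

\begin{assumption}\label{as:drift}\emph{(Drift)}
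For some $\delta\in(0,1]$ and all $j,k$, we have $d_{j,k}:=\TV(p_{j,k},p_{j,k-1})\le\delta$.
\end{assumption}

Assumption~\ref{as:bd} replaces separability. If the differences are bounded by $b$, replace $\eps$ by $\eps/b$ below. Assumption~\ref{as:ind} is stronger than the uncorrelatedness assumed in~\cite{SKL}, and Remark~\ref{rem:ind} explains why. Coupling each coordinate maximally gives
\begin{equation}\label{plugin}
\Big\|\big(\textstyle\bigotimes_jp_j\big)[g_k]-\big(\bigotimes_jq_j\big)[g_k]\Big\|\le\sum_j\TV(p_j,q_j).
\end{equation}

An \emph{instance} is a sequence $(g_k,p_k)_{k\ge0}$ that satisfies the assumptions and is fixed before any random choices are made. At time $k$, neighbor $j$ learns $p_{j,k}$ and the receiver learns $g_k$. A \emph{policy} then runs finitely many rounds. In each round, each party sends a message or stays silent, according to its own observations, the earlier messages, and a shared random seed $U$. Messages are public, arrive at once, and may have any size. Finally, the receiver outputs $\tilde g_k$. The policy is \emph{$\eps$-accurate} if
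\[
\E\|\tilde g_k-p_k[g_k]\|^2\le\eps^2\quad\text{for every instance and every }k.
\]
Let $N_K$ count the pairs $(j,k)$, $1\le k\le K$, for which neighbor $j$ transmits at time $k$. The \emph{rate} of the policy is
\[
R=\sup_{\text{instances}}\ \limsup_{K\to\infty}\frac{\E N_K}{K\Delta}.
\]
Messages from the receiver are free. This generous model only strengthens the lower bounds. The policies that we construct use private randomness and no feedback.

\begin{problem}\label{p1}
Finding the least rate of an $\eps$-accurate policy, and a policy that attains it.
\end{problem}

We call a policy
\begin{itemize}
\item \emph{sure} if $\|\tilde g_k-p_k[g_k]\|\le\eps$ almost surely;
\item \emph{linear} if no message depends on the functions $g_k$, and $\tilde g_k=\mu_k[g_k]$ for a finite signed measure $\mu_k$ determined by the seed and the messages;
\item \emph{positive} if it is linear and each $\mu_k$ is a probability measure;
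\item \emph{scheduled} if the seed alone determines when each neighbor transmits.
\end{itemize}
The policy of~\cite{SKL} is sure on separable costs, with $\eps=\epsilon/(2|X_{k,k-1}|)$ in the notation used there. Our results concern this norm condition, which is sufficient for $\tilde g_k$ to be an $\epsilon$-subgradient.

\begin{problem}\label{p2}
Finding the least rate among positive policies, among scheduled linear policies, and among all scheduled policies.
\end{problem}

\section{Proposed Approach for Problem~\ref{p1}}\label{sec:p1}

Each neighbor represents its \textsc{pdf} by $M$ particles and moves them as rarely as possible. The product of the empirical measures can have an error of order $\sqrt{\Delta/M}$. The leading part of this error is additive over the neighbors. It also changes slowly, so an occasional exact \textsc{pdf} is enough to cancel most of it.

\begin{algorithm}
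\caption{Lazy particles with a signed correction}\label{alg}
At time $0$, neighbor $j$ draws $M$ independent particles from $p_{j,0}$, sends them with $p_{j,0}$, and sets $s_j=0$. For $k\ge1$:
\begin{enumerate}
\item Neighbor $j$ treats its particles independently. It keeps a particle at $\omega_j$ with probability $\min\{1,p_{j,k}(\omega_j)/p_{j,k-1}(\omega_j)\}$. Otherwise it redraws the particle from $(p_{j,k}-p_{j,k-1})_+/d_{j,k}$ and reports the change. Let $q_{j,k}$ be the resulting empirical measure.
\item If $\sum_{l=s_j+1}^kd_{j,l}>1/M$, neighbor $j$ sends $p_{j,k}$ and sets $s_j=k$.
\item The receiver outputs $\tilde g_k=\mu_k[g_k]$, where
\begin{equation}\label{mu}
\mu_k=\bigotimes_jq_{j,k}+\sum_j\,(p_{j,s_j}-q_{j,s_j})\otimes\bigotimes_{l\ne j}q_{l,k}.
\end{equation}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:alg}
Let $M\ge2$. Under Assumptions~\ref{as:ind} and~\ref{as:bd}, Algorithm~\ref{alg} satisfies
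\[
\E\tilde g_k=p_k[g_k],\qquad \E\|\tilde g_k-p_k[g_k]\|^2\le\frac{5\Delta}{2M^2}\qquad\text{for all }k.
\]
In expectation, neighbor $j$ sends at most $2M\sum_{k=1}^Kd_{j,k}$ messages at times $1,\dots,K$.
\end{theorem}

The neighbors need to know neither the cost nor $\delta$. The measure~\eqref{mu} is a signed sum of $2\Delta+1$ product distributions, so the receiver can approximate $\mu_k[g_k]$ by ordinary Monte Carlo. The next theorem shows that the algorithm has the optimal order.

\begin{theorem}\label{th:opt}
Let $\Delta\ge20$ and $0<\eps\le\Delta/40$. Under Assumptions~\ref{as:ind}--\ref{as:drift}:
\begin{enumerate}
\item[(a)] the infimum of the rates of $\eps$-accurate policies is $\asymp\min\{1,\delta(1+\sqrt\Delta/\eps)\}$;
\item[(b)] the infimum over sure policies is $\asymp\min\{1,\delta\Delta/\eps\}$.
\end{enumerate}
The lower bound in (b), and that in (a) when $\eps\le\sqrt\Delta/4$, hold even if accuracy is required for just one suitable separable gradient.
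\end{theorem}

All our hard instances use real functions $g$. They arise in~\eqref{program} from the strongly convex cost $x^2/2+xg(\omega)$ at the receiver, with the other costs independent of $\omega$. In particular, the lower bound in (b) applies to the policy of~\cite{SKL}, however its parameters are tuned.

\begin{remark}
The floor $\delta$ in (a) is caused by coupling. Suppose that $g_k=\sum_ju_j(\omega_j)$ and $\eps\ge\sqrt\Delta$. Activate each neighbor independently with probability $\pi=\Delta/\eps^2$, and let each active neighbor maintain one particle $\omega_j$. The estimate $\sum_ju_j(0)+\pi^{-1}\sum_{j\text{ active}}(u_j(\omega_j)-u_j(0))$ is unbiased and has variance at most $\eps^2$. Its rate is at most $\delta\Delta/\eps^2$. At $\eps=\Delta/40$, separability therefore saves a factor of order at least $\Delta$.
\end{remark}

\begin{remark}\label{rem:ind}
The proof of the floor constructs two laws of $\omega$ under which any $\lfloor\Delta/10\rfloor$ coordinates are independent and uniform, while the expected gradients differ by more than $\Delta/10$. Thus, if the noises are merely uncorrelated, even exact knowledge of all the local \textsc{pdf}s is insufficient.
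\end{remark}

We now insert the estimates in the iteration of~\cite{SKL},
\begin{equation}\label{iter}
v_{i,k+1}=y_{i,k}-\beta\sum_j[W_k]_{ij}y_{j,k},\qquad
y_{i,k+1}=\mathsf P_{X_k}\big[v_{i,k+1}-\alpha\tilde g_{i,k}(v_{i,k+1})\big].
\end{equation}
Here $W_k$ is the Laplacian of the active links and $\mathsf P_{X_k}$ is the projection on the compact convex set $X_k$. The iterates depend on the particles, so we estimate the entire gradient field.

\begin{corollary}\label{cor}
Let a convex set $X$ contain all the $X_k$ and the initial points, and let the expected costs have Hessians between $m_fI$ and $LI$ on $X$, with $m_f>0$. Let $H$ be a Hilbert space of vector fields with $\sup_{x\in X}\|u(x)\|\le\|u\|_H$. Suppose that each node estimates its expected gradient field with mean-square error at most $\eps^2$ in $H$. If $0<\alpha\le1/L$ and $0<\beta<1/n$, then
\[
\E\sum_i\|y_{i,k}-y^\circ_{i,k}\|^2\le n\eps^2/m_f^2\qquad\text{for all }k,
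\]
where $y^\circ$ follows~\eqref{iter} with exact gradients, the same links, and the same initial points.
\end{corollary}

For quadratic costs on a bounded set $X$, one can take $H$ to be the affine fields, with a multiple of the Euclidean norm of the coefficients.

\begin{remark}
We compare with $y^\circ$ because the tracking bound in~\cite[Theorem~1]{SKL} fails as stated for small $\alpha$. Its Lemma~3 applies the consensus contraction factor $\gamma$ also to the direction in which all nodes agree. For example, take $f_{i,k}=\frac12(x-k)^2$ and $X_k=[k-1/\alpha,k+1/\alpha]$. Then $y_{i,k}=k-1/\alpha$ is an exact trajectory. Its squared error is $n/\alpha^2$, while the stated bound is $n/(\alpha(1-\alpha)(1-\sqrt\gamma))$. Theorem~2 of~\cite{SKL} is unaffected.
\end{remark}

\section{Proposed Approach for Problem~\ref{p2}}\label{sec:p2}

Algorithm~\ref{alg} is linear, but it is neither positive nor scheduled. We now quantify what these two restrictions would cost.

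\begin{theorem}\label{th:classes}
Let $\Delta\ge20$ and $0<\eps\le\Delta/40$. Under Assumptions~\ref{as:ind}--\ref{as:drift}, the infimum of the rates of $\eps$-accurate policies in each class below is $\asymp\min\{1,\delta\Phi\}$, where
\begin{enumerate}
\item[(a)] $\Phi=1+\Delta/(\eps+\eps^2)$ for positive policies;
\item[(b)] $\Phi=\sqrt\Delta/\eps+\sqrt{\Delta/\eps}$ for scheduled linear policies;
\item[(c)] $\Phi=1+\sqrt\Delta/\eps$ for scheduled policies.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\caption{Order of the optimal rate divided by $\delta$, for small $\delta$}\label{tab}
\begin{tabular}{lccc}
\toprule
Policies & $\eps=1$ & $\eps=\Delta^{1/3}$ & $\eps=\Delta^{1/2}$\\
\midrule
sure & $\Delta$ & $\Delta^{2/3}$ & $\Delta^{1/2}$\\
positive & $\Delta$ & $\Delta^{1/3}$ & $1$\\
scheduled linear & $\Delta^{1/2}$ & $\Delta^{1/3}$ & $\Delta^{1/4}$\\
scheduled; linear; unrestricted & $\Delta^{1/2}$ & $\Delta^{1/6}$ & $1$\\
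\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares the classes. The obstruction in (b) is that a neighbor may remove mass from a set without being scheduled to say so. A linear receiver must cancel the stale mass with negative weights, and the fluctuations of these weights multiply across the neighbors. Algorithm~\ref{alg} avoids this because a particle in the emptied set triggers a message. The receiver in (c) avoids it by trimming the values that stale mass could amplify.

\begin{remark}
The scheduled policies use the value of $\delta$. The receiver in (c) evaluates $\Delta$ nested trimmed integrals, and we do not claim that this can be done efficiently.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Setting Up the Lower Bounds}

Let $z=(z_1,\dots,z_\Delta)$ be a random vector with finitely many values, independent of the seed. Let $p^z=\bigotimes_jp^{z_j}$, where each $p^{z_j}$ is within $\tau$ of the uniform \textsc{pdf} in total variation. Put $T=\lceil\tau/\delta\rceil$. In an \emph{excursion}, the \textsc{pdf} of each neighbor $j$ moves linearly from uniform to $p^{z_j}$ in $T$ steps, and returns in $T$ more steps. This respects Assumption~\ref{as:drift}. Let $A$ be the set of neighbors that transmit during the first $T$ steps. We always test accuracy at the last of these steps.

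\begin{lemma}\label{lem:exc}
If $\E|A|\ge c\Delta$ after every fixed sequence of earlier excursions, then $R\ge\frac c4\min\{1,\delta/\tau\}$.
\end{lemma}
\begin{IEEEproof}
Concatenate independent excursions. Averaged over this random instance, $\E N_K/(K\Delta)$ has lower limit at least $c/(2T)$. These ratios are at most one, so the reverse Fatou lemma gives $R\ge c/(2T)$. Finally, $T\le2\max\{1,\tau/\delta\}$.
\end{IEEEproof}

From now on the earlier excursions are fixed. The next lemma accounts for the information carried by silence.

\begin{lemma}\label{lem:tree}
Let $z\in\{0,1\}^\Delta$, and let $g_k=g$ be fixed. For each seed, the estimate is computed by a decision tree that queries each $z_j$ at most once and has the following property. If any $t$ coordinates of $z$ are independent fair bits, then the number $D$ of queries satisfies $\E|A|\ge\frac12\E\min\{D,t\}$.
\end{lemma}
\begin{IEEEproof}
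Simulate the policy round by round, taking the neighbors in order. The action of neighbor $j$ is determined by $z_j$ and the earlier messages. Query $z_j$ the first time that its two values prescribe different actions. The answers determine all the messages, and hence the estimate. At each query, at least one of the two answers makes $j$ transmit. Each of the first $t$ answers is a fair bit given the preceding ones. The $l$th query, for $l\le t$, therefore occurs and concerns a member of $A$ with probability at least $\frac12\Pr[D\ge l]$. Distinct queries concern distinct neighbors, so summing over $l$ proves the claim.
\end{IEEEproof}

\subsection{Proofs of Theorem~\ref{th:alg} and Corollary~\ref{cor}}

\begin{IEEEproof}[Proof of Theorem~\ref{th:alg}]
We have $\min\{p_{j,k-1},p_{j,k}\}+(p_{j,k}-p_{j,k-1})_+=p_{j,k}$. By induction, each particle has law $p_{j,k}$ at time $k$, and it is redrawn at that time with probability $d_{j,k}$. Each message in step~2 uses up more than $1/M$ of accumulated drift. This proves the message bound. Note that the times $s_j$ are not random.

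Fix $k$, write $g=g_k$ and $p_j=p_{j,k}$, and define
\[
\zeta_j=q_{j,k}-p_{j,k},\qquad \xi_j=(q_{j,k}-q_{j,s_j})-(p_{j,k}-p_{j,s_j}).
\]
The pairs $(\zeta_j,\xi_j)$ are centered and independent over $j$. A particle moves between times $s_j$ and $k$ with probability at most $1/M$. For a function $u(\omega_j)$ of diameter at most one, $\xi_j[u]$ is thus an average of $M$ independent centered terms, each of variance at most $1/M$. Hence
\begin{equation}\label{xi}
\E\|\xi_j[u]\|^2\le M^{-2}.
\end{equation}

Let $P_j$ denote integration of $\omega_j$ against $p_j$. We use the Hoeffding decomposition $g=\sum_Sg_S$ over subsets $S$ of the neighbors, where $g_S=\prod_{j\in S}(I-P_j)\prod_{j\notin S}P_j\,g$. Its terms are orthogonal in $L^2(p_k)$, whose norm we denote by $\|\cdot\|_2$. A function of diameter at most one has variance at most $1/2$, so
\begin{equation}\label{infl}
\sum_S|S|\,\|g_S\|_2^2=\sum_j\|(I-P_j)g\|_2^2\le\Delta/2 .
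\end{equation}
Write $\zeta_S=\bigotimes_{j\in S}\zeta_j$, and define $p_S$ likewise. The vector $(\zeta_S\otimes p_{S^c})[g]$ is the average of $g_S$ over the $M^{|S|}$ tuples of particles. Distinct tuples give orthogonal terms, because $g_S$ is centered in each of its variables. Therefore
\begin{equation}\label{ustat}
\E\|(\zeta_S\otimes p_{S^c})[g]\|^2=M^{-|S|}\|g_S\|_2^2 .
\end{equation}
This identity holds for every bounded $g$ and every $M\ge1$.

Substitute $q_{j,k}=p_j+\zeta_j$ and $p_{j,s_j}-q_{j,s_j}=\xi_j-\zeta_j$ in~\eqref{mu}. We obtain $\tilde g_k-p_k[g]=E_1+E_2$, where
\[
E_1=\sum_{|S|\ge2}(1-|S|)(\zeta_S\otimes p_{S^c})[g],\qquad
E_2=\sum_{S\ne\emptyset}\ \sum_{j\in S}(\xi_j\otimes\zeta_{S\setminus j}\otimes p_{S^c})[g].
\]
In each sum, the term indexed by $S$ depends only on the neighbors in $S$, and it is centered in the randomness of each of them. So the estimate is unbiased, and terms with different $S$ are orthogonal.

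Since $M\ge2$ and $(r-1)^22^{2-r}\le2r/3$ for integers $r\ge2$, equations~\eqref{infl} and~\eqref{ustat} give
\[
\E\|E_1\|^2=\sum_{|S|\ge2}(|S|-1)^2M^{-|S|}\|g_S\|_2^2\le\frac{\Delta}{3M^2}.
\]
For $E_2$, apply the Cauchy--Schwarz inequality to the inner sum. Then condition on $\xi_j$ and apply~\eqref{ustat} to $\xi_j[g]$, which is a function of the other $\Delta-1$ variables. This gives
\[
\E\|E_2\|^2\le\sum_j\sum_{S\ni j}|S|\,M^{1-|S|}\,\E\|(\xi_j[g])_{S\setminus j}\|_2^2\le\sum_j\E\|\xi_j[g]\|_2^2\le\frac\Delta{M^2}.
\]
Here we used $r2^{1-r}\le1$ for integers $r\ge1$, and then~\eqref{xi} at each value of the other variables. The claim follows from $(1+1/\sqrt3)^2<5/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
The matrix $I-\beta W_k$ is doubly stochastic. It is therefore nonexpansive, and it keeps the local variables in $X$. An exact gradient step contracts distances by $1-\alpha m_f$, and the projection is nonexpansive. Let $e_{i,k}\in H$ be the error of node $i$. The stacked vectors satisfy
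\[
\|y_{k+1}-y^\circ_{k+1}\|\le(1-\alpha m_f)\|y_k-y_k^\circ\|+\alpha\Big(\sum_i\|e_{i,k}\|_H^2\Big)^{1/2}.
\]
Take $L^2$ norms and sum the geometric series.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:opt}}

\begin{IEEEproof}
\emph{Upper bounds.} Every rate is at most one. For (a), use Theorem~\ref{th:alg} with $M=\max\{2,\lceil\sqrt{5\Delta/2}/\eps\rceil\}$. For (b), let each neighbor send its \textsc{pdf} when the drift accumulated since its last message exceeds $\eps/\Delta$. The receiver integrates against the product of the latest \textsc{pdf}s. By~\eqref{plugin} this policy is sure, and its rate is at most $\delta\Delta/\eps$.

For the lower bounds, let $\chi(\omega_j)=\ind[\omega_j>1/2]$. For $z_j\in\{0,1\}$ and $\tau\le1/2$, let $p^{z_j}$ be constant on each half of $[0,1]$, with mass $1/2+\tau$ on $\{\chi=z_j\}$.

\emph{Sums.} Let $z$ be uniform and $g=\sum_j\chi(\omega_j)$. Then $p^z[g]=\Delta/2+\tau\sum_j(2z_j-1)$. Given the seed and the leaf reached in Lemma~\ref{lem:tree}, the unqueried bits are independent and fair. Hence $\eps^2\ge\tau^2(\Delta-\E D)$. If $\eps\le\sqrt\Delta/4$, choose $\tau=2\eps/\sqrt\Delta$. Then $\E|A|\ge3\Delta/8$, and Lemma~\ref{lem:exc} gives $R\gtrsim\min\{1,\delta\sqrt\Delta/\eps\}$.

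A leaf of depth $D$ contains two inputs whose values of $p^z[g]$ differ by $2\tau(\Delta-D)$. A sure policy must therefore have $\tau(\Delta-D)\le\eps$ at every leaf, for almost every seed. With $\tau=2\eps/\Delta$ we get $\E|A|\ge\Delta/4$, which proves (b).

\emph{The floor.} It remains to prove that every $\eps$-accurate policy has
\begin{equation}\label{floor}
R\gtrsim\delta .
\end{equation}
Let $t=\lfloor\Delta/10\rfloor$ and $r=\lceil0.47\Delta\rceil$. The binary entropy of $0.1$ is less than $0.47$, so $B:=\sum_{l\le t}\binom\Delta l<2^{0.47\Delta}$. We can thus choose $\Delta$ columns in $\mathbb F_2^r$ one after another, so that none is a sum of fewer than $t$ earlier ones. Any $t$ of these columns are linearly independent. Let $C\subset\mathbb F_2^\Delta$ be the row space of the resulting matrix. Any $t$ coordinates of a uniform element of a coset of $C$ are independent fair bits. Moreover, $|C|B<2^{0.94\Delta+1}\le2^\Delta$, so some vector $a$ has Hamming distance greater than $\Delta/10$ from $C$.

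Let $b$ be a fair bit and let $z$ be uniform on $C+ba$. Take $\tau=1/2$ and
\[
g(\omega)=\mathrm{dist}\big((\chi(\omega_1),\dots,\chi(\omega_\Delta)),\,C\big).
\]
This function satisfies Assumption~\ref{as:bd}, and $p^z[g]=b\cdot\mathrm{dist}(a,C)$. A leaf of depth $D\le t$ is reached with probability $2^{-D}$ under either value of $b$. At such a leaf, the conditional mean-square error is at least $(\Delta/20)^2$. Since $\eps\le\Delta/40$, it follows that $\Pr[D\le t]\le1/4$. Lemma~\ref{lem:tree} gives $\E|A|\ge3t/8\gtrsim\Delta$, and Lemma~\ref{lem:exc} gives~\eqref{floor}. The averages of $p^z$ over $C$ and over $C+a$ are the two laws in Remark~\ref{rem:ind}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:classes}: Lower Bounds}

The lower bound in (c) is contained in Theorem~\ref{th:opt}. For (a) and (b), divide $[0,1]$ into $J$ equal blocks, each made of $N\ge2$ equal cells. The variable $z_j$ selects one cell in each block, and all selections are uniform and independent. Let $Z_j$ be the union of the selected cells, and let $p^{z_j}$ be uniform on the complement of $Z_j$. Thus $\tau=1/N$.

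Let $\mu$ be the surrogate at the test time. It does not depend on the gradient. For each $z$, the accuracy guarantee therefore applies to the same random measure $\mu$ for every admissible $g$, including functions chosen in terms of $z$.

\begin{IEEEproof}[Proof of the lower bound in (a)]
Let $N=\lfloor\Delta/(576(\eps+\eps^2))\rfloor$. If $N<2$, the claim follows from~\eqref{floor}. Otherwise, let $a_j$ and $\pi_j$ be the vectors of cell masses of the $j$th marginal of $\mu$ and of $p^{z_j}$, respectively. The test function $\sum_j\ind[\omega_j\in Z_j]$ gives
\begin{equation}\label{dead}
\sum_j\E\,a_j(Z_j)\le\eps .
\end{equation}
Next test $\frac12\sum_ju_j(\omega_j)$, where each $u_j$ equals $+1$ or $-1$ on each cell. Averaging over independent fair signs gives $\sum_j\E\|a_j-\pi_j\|^2\le4\eps^2$. Since $\|\pi_j\|^2=1/(J(N-1))$, choosing $J\ge2\Delta/\eps^2$ yields
\begin{equation}\label{spread}
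\sum_j\E\|a_j\|^2\le9\eps^2 .
\end{equation}

Fix the seed and all $z_l$ with $l\ne j$. By induction on the rounds, all values of $z_j$ for which $j$ stays silent produce the same messages. They thus produce the same probability vector $a_j=\bar a$. Over a uniform $z_j$, the variable $\bar a(Z_j)$ has mean $\tau$. By independence of the blocks, its variance is at most $\tau\|\bar a\|^2$. If $\|\bar a\|^2\le\tau/16$, Chebyshev's inequality gives $\Pr[\bar a(Z_j)\le\tau/2]\le1/4$. Consequently,
\[
\Pr[j\notin A]\le\tfrac14+\Pr\big[\|a_j\|^2>\tau/16\big]+\Pr\big[a_j(Z_j)>\tau/2\big].
\]
Sum over $j$ and apply Markov's inequality with~\eqref{dead} and~\eqref{spread}; this step uses $a_j\ge0$. We get
\[
\Delta-\E|A|\le\Delta/4+(144\eps^2+2\eps)N\le\Delta/2 .
\]
Lemma~\ref{lem:exc} gives $R\gtrsim\min\{1,\delta N\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in (b)]
Let $J=1$ and $N=\lfloor\sqrt{\Delta/(200\eps)}\rfloor$. If $\eps<1$ or $N<2$, the claim follows from Theorem~\ref{th:opt}. Otherwise, by Lemma~\ref{lem:exc}, it suffices to show that the event $\mathcal E=\{|A|\le\Delta/2\}$ has probability less than $1/2$. Suppose the contrary. The event $\mathcal E$ depends only on the seed $U$. Write $\E'$ for expectation over $U$ conditional on $\mathcal E$.

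For $\mathbf w\in\mathbb C^\Delta$ with all $|w_j|\le1$, define
\[
g_{z,\mathbf w}(\omega)=\prod_j\big(1+(w_j-1)\ind[\omega_j\in Z_j]\big),\qquad F_U(\mathbf w)=\E_z\,\mu[g_{z,\mathbf w}].
\]
We have $p^z[g_{z,\mathbf w}]=1$, and changing $\omega_j$ changes $g_{z,\mathbf w}$ by at most $|1-w_j|$. Apply the accuracy guarantee to multiples of the real and imaginary parts. Jensen's inequality in $z$ and $\Pr[\mathcal E]\ge1/2$ then give
\begin{equation}\label{near}
\E'|F_U(\mathbf w)-1|^2\le4\eps^2\max_j|1-w_j|^2 .
\end{equation}
In particular, $\psi(w)=\E'F_U(w,\dots,w)$ is a polynomial with $|\psi(w)-1|\le2\eps|1-w|$ on the closed unit disc.

We next show that $\psi$ is small on the circle $|w|=1/2$. Given $U$, the measure $\mu$ depends only on $(z_j)_{j\in A}$. Averaging first over the other $z_j$ gives
\[
F_U(\mathbf w)=\Pi_U\big((w_j)_{j\in A}\big)\prod_{j\notin A}(1-\tau+\tau w_j),
\]
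where $\Pi_U$ is affine in each variable. Let $|w|=1/2$, and put $w_j=w\pm1/2$ with independent fair signs. Then $\E_\pm|\Pi_U|^2\ge|\Pi_U(w,\dots,w)|^2$ by Jensen's inequality. Since $|1-\tau+\tau w|\le1$, we also have
\[
\E_\pm|1-\tau+\tau w_j|^2=|1-\tau+\tau w|^2+\tau^2/4\ge(1+\tau^2/4)\,|1-\tau+\tau w|^2 .
\]
On $\mathcal E$, it follows that $\E_\pm|F_U(\mathbf w)|^2\ge(1+\tau^2/4)^{\Delta/2}|F_U(w,\dots,w)|^2$. By~\eqref{near}, $\E'\E_\pm|F_U(\mathbf w)|^2\le(1+4\eps)^2$. Using $\ln(1+\tau^2/4)\ge\tau^2/5$ and $\Delta\tau^2\ge200\eps$, we conclude that
\[
|\psi(w)|\le(1+4\eps)e^{-\Delta\tau^2/20}\le(1+4\eps)e^{-10\eps}\qquad\text{for }|w|=1/2 .
\]

The function $\phi(w)=\psi(w)/(1+2\eps(1-w))$ is analytic on the closed unit disc. There $\mathrm{Re}(1-w)\ge0$, so $|\phi|\le\sqrt2<4$. On $|w|=1/2$ the denominator has modulus at least $1+\eps$, so $|\phi|\le4e^{-10\eps}$. Let $w_0=1-1/(4\eps)\in[3/4,1)$. Since $\log_2(1/w_0)\ge1/(4\eps)$, Hadamard's three-circles theorem gives
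\[
|\phi(w_0)|\le4e^{-10\eps\log_2(1/w_0)}\le4e^{-5/2}<1/3 .
\]
But $|\psi(w_0)|\ge1/2$, and the denominator equals $3/2$ at $w_0$. Thus $|\phi(w_0)|\ge1/3$, a contradiction.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:classes}: Upper Bounds}

\begin{IEEEproof}[Proof of the upper bound in (a)]
The sure policy in the proof of Theorem~\ref{th:opt} is positive and has rate at most $\delta\Delta/\eps$. Alternatively, run only step~1 of Algorithm~\ref{alg} with $M=\lceil\Delta/\eps^2\rceil$, and integrate against $\bigotimes_jq_{j,k}$. By~\eqref{infl} and~\eqref{ustat}, the mean-square error is $\sum_{S\ne\emptyset}M^{-|S|}\|g_S\|_2^2\le\Delta/(2M)\le\eps^2$. The rate is at most $M\delta$. Take the better of the two policies.
\end{IEEEproof}

Parts (b) and (c) use the same schedule, with a parameter $\tau^*$ chosen below. If $\tau^*<\delta$, the neighbors send their \textsc{pdf}s at every step and there is no error. Otherwise, let $T=\lfloor\tau^*/\delta\rfloor$ and $\tau=T\delta\le\tau^*$. At each multiple $k_0$ of $T$, neighbor $j$ sends $p_{j,k_0}$. At an independent uniform time $s_j\in\{k_0+1,\dots,k_0+T\}$, it sends $p_{j,s_j-1}$ and $p_{j,s_j}$. In either case the rate is at most $\min\{1,4\delta/\tau^*\}$. We fix a time $k$ with $k_0\le k<k_0+T$, and we drop the index $j$ when discussing a single neighbor.

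\begin{IEEEproof}[Proof of the upper bound in (b)]
Let $\tau^*=\sqrt{\min\{\eps,\eps^2\}/(32\Delta)}\le1/8$ and $\lambda=16\tau^2$. Put $\dot p_s=(p_s-p_{s-1})\ind[s\le k]$. Let $\rho_s=|\dot p_s|/\|\dot p_s\|_1$, or $\rho_s=p_{k_0}$ if $\dot p_s=0$. The receiver can form the signed measure
\[
\hat p=(1-\lambda)(p_{k_0}+T\dot p_s)+\lambda\rho_s .
\]
It has total mass one. Its mean $\bar p=(1-\lambda)p_k+\lambda\E\rho_s$ is a \textsc{pdf} with $\TV(\bar p,p_k)\le\lambda$. Its random part satisfies $|(1-\lambda)T\dot p_s+\lambda\rho_s|\le4\tau\rho_s$. Hence, for bounded $u$,
\begin{equation}\label{lin}
\E\|(\hat p-\bar p)[u]\|^2\le\lambda\,\E\rho_s\big[\|u-\bar p[u]\|^2\big].
\end{equation}
The right side is at most $\lambda$ if $u$ has diameter at most one. It is always at most $\Var_{\bar p}(u)$, because $\lambda\E\rho_s\le\bar p$. The latter bound says that
\begin{equation}\label{contr}
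\E\|\hat p[u]\|^2\le\bar p[\|u\|^2].
\end{equation}

The receiver uses $\mu_k=\bigotimes_j\hat p_j$. Write
\[
\mu_k[g_k]-\big(\textstyle\bigotimes_j\bar p_j\big)[g_k]=\displaystyle\sum_j\big(\hat p_{<j}\otimes(\hat p_j-\bar p_j)\otimes\bar p_{>j}\big)[g_k].
\]
The summands are martingale differences. In the $j$th one, apply~\eqref{contr} to the coordinates $1,\dots,j-1$ in turn, and then apply~\eqref{lin} to coordinate $j$. This bounds its second moment by $\lambda$. By~\eqref{plugin}, the bias is at most $\Delta\lambda$. The mean-square error is thus at most $\Delta\lambda+(\Delta\lambda)^2\le\eps^2$.
\end{IEEEproof}

For (c), we need an unbiased estimate of a single integral that does not amplify noise already present in the integrand.

\begin{lemma}\label{lem:trim}
Let $\tau\le1/200$, and let $p=p_k$ be the current \textsc{pdf} of one neighbor. For each bounded Borel $u:[0,1]\to H$, the receiver can compute a vector $\Lambda_s(u)$ with $\E_s\Lambda_s(u)=p[u]$. For every decomposition $u=v+e$ in which $v$ has diameter at most one,
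\[
\E_s\|\Lambda_s(u)-p[u]\|^2\le900\tau^2+\Var_p(e).
\]
\end{lemma}
\begin{IEEEproof}
Put $\sigma^2=\Var_p(e)$. Fix an orthonormal basis of $H$, and let $m$ be the coordinatewise lower median of $u$ under $p_{k_0}$. Since $\TV(p,p_{k_0})\le1/4$, each coordinate of $u$ lies weakly on either side of its median with $p$-probability at least $1/4$. Chebyshev's inequality in each coordinate shows that $m\in H$ and $\|m-p[u]\|\le2\sqrt{\Var_p(u)}\le2(1+\sigma)$. Therefore
\[
Y:=\|u-m\|\le3+2\sigma+\|e-p[e]\| .
\]
Let $Q(a)=\min\{r\ge0:p(Y>r)\le a\}$ be the decreasing rearrangement of $Y$. Minkowski's inequality gives
\begin{equation}\label{Q}
\int_0^\tau Q^2\le\big(\sqrt\tau(3+2\sigma)+\sigma\big)^2\le18\tau+4\sigma^2 .
\end{equation}

We trim each past \textsc{pdf} by an amount proportional to its age. For $k_0\le l<k$, let $r_l$ be the least $r\ge0$ with $p_l(Y>r)\le2(k-l)\delta$. Let $\kappa_l=\ind[Y<r_l]+\theta_l\ind[Y=r_l]$, where $\theta_l\in[0,1]$ is the largest value for which $p_l[1-\kappa_l]=2(k-l)\delta$. Set $\kappa_k=1$, and define
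\[
c_l=m+p_l[(u-m)\kappa_l],\qquad \Lambda_s(u)=c_{k_0}+T(c_s-c_{s-1})\ind[s\le k].
\]
This uses only the \textsc{pdf}s received by time $k$. By telescoping, $\E_s\Lambda_s(u)=c_k=p[u]$.

Since $\TV(p_l,p)\le(k-l)\delta$, we have $r_l\le Q((k-l)\delta)$. Any two of the weights $\kappa_l$ are pointwise ordered, so
\[
p_s[|\kappa_s-\kappa_{s-1}|]=|p_s[\kappa_s]-p_s[\kappa_{s-1}]|\le2\delta+\delta .
\]
Now write
\[
c_s-c_{s-1}=(p_s-p_{s-1})[(u-m)\kappa_{s-1}]+p_s[(u-m)(\kappa_s-\kappa_{s-1})].
\]
For $s<k$, both weights vanish where $Y>Q((k-s)\delta)$, so the norm is at most $5\delta Q((k-s)\delta)$. For $s=k$, the weight $1-\kappa_{k-1}$ lies in $[0,1]$ and has $p$-mean at most $3\delta$. The norm is then at most $2\delta Q(\delta)+\int_0^{3\delta}Q\le5\int_0^\delta Q$. As $Q$ is nonincreasing,
\[
\sum_{s=k_0+1}^k\|c_s-c_{s-1}\|^2\le25\delta^2\sum_{a=1}^{T-1}Q(a\delta)^2+25\delta\int_0^\delta Q^2\le50\delta\int_0^\tau Q^2 .
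\]
The variance of $\Lambda_s(u)$ is at most $T$ times this sum. By~\eqref{Q}, it is at most $900\tau^2+200\tau\sigma^2\le900\tau^2+\sigma^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in (c)]
Let $\tau^*=\min\{1/200,\eps/(30\sqrt\Delta)\}$. The receiver eliminates one variable at a time. It sets $h_\Delta=g_k$ and
\[
h_{j-1}(\omega_{<j})=\Lambda^{(j)}_{s_j}\big(h_j(\omega_{<j},\cdot)\big),
\]
where $\Lambda^{(j)}$ is the map of Lemma~\ref{lem:trim} for neighbor $j$. It outputs $h_0$. The medians, quantiles, and integrals involved keep each $h_j$ bounded and Borel.

Let $G_j$ be $g_k$ with the variables $\omega_{>j}$ integrated out exactly, and let $e_j=h_j-G_j$. The function $G_j(\omega_{<j},\cdot)$ has diameter at most one, and $e_j$ does not depend on $s_j$. Fix $\omega_{<j}$ and $s_{j+1},\dots,s_\Delta$. Lemma~\ref{lem:trim} gives $\E_{s_j}e_{j-1}=p_{j,k}[e_j]$ and
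\[
\E_{s_j}\|e_{j-1}\|^2\le\|p_{j,k}[e_j]\|^2+\Var_{p_{j,k}}(e_j)+900\tau^2=p_{j,k}[\|e_j\|^2]+900\tau^2 .
\]
Integrate over $\omega_{<j}$ and the remaining times, and iterate from $e_\Delta=0$. We obtain $\E\|h_0-p_k[g_k]\|^2\le900\Delta\tau^2\le\eps^2$.
\end{IEEEproof}

\section{Conclusions}

We have determined how far the dependence of utility-based communication on the node degree can be improved, for independent noises, gradients with bounded differences, and drift in total variation. Splitting the error budget equally has the optimal order if the guarantee must hold surely. With a mean-square guarantee and $\eps\le\sqrt\Delta$, the best possible saving has order $\sqrt\Delta$, and it does not require separability. For $1\ll\eps\ll\sqrt\Delta$, a linear policy can obtain this saving only with negative weights and data-dependent triggers. A nonlinear receiver can obtain it from a schedule.

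Our rates count messages rather than bits, and they are worst-case over instances that do not react to the randomness of the policy. Two questions remain open: whether an optimal scheduled receiver can run in polynomial time, and what rate is needed when the \textsc{pdf}s depend on past iterates.

\end{document}
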